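# Worst-case fleet savings of preventive restocking for the vehicle routing problem with stochastic demands and time windows

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When every customer requires a given on-time delivery probability, preventive restocking may need fewer vehicles than detour-to-depot recourse. In this paper, the worst-case ratio between the two minimum fleet sizes is studied for symmetric metric travel times and splittable demands below the vehicle capacity. Suppose first that all customers share one time window and one required probability $1-\varepsilon$. If every customer can be reached by the time the window opens, the worst-case ratio is exactly 2. Without this condition, and with independent demands, it is $\Theta(\log\log(1/\varepsilon))$ as $\varepsilon\to0$, although it is at most 8 at $\varepsilon=0$. With $\kappa$ distinct windows, it is $\Theta(\kappa\log\log(1/\varepsilon))$, provided that $\varepsilon$ is small and $\ln(1/\varepsilon)\ge\kappa^3$. Under a common probabilistic limit on route duration, the worst-case ratio is exactly 2. The upper bounds hold even if the restocking vehicles know all demands in advance. The doubly logarithmic lower bound holds with two-point demands on a single road.

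## 1. Introduction

In the vehicle routing problem with stochastic demands and time windows (VRPSD-TW), routes are fixed before demands are known, and a vehicle may have to reload at the depot. Under the detour-to-depot (DTD) policy, it reloads only when empty. Under a preventive restocking (PR) policy, it may also reload earlier, where the detour is more convenient.

Zhang, Lam and Chen (2016) introduced a model, named **RMPC**, whose primary objective is to minimize the number of vehicles subject to an on-time delivery probability for each customer. In one case of their four-customer example, the PR policy reduced the fleet from three vehicles to two. This raises the question of how many vehicles preventive restocking can save in general.

Comparisons of expected cost do not answer this question. A very small increase in travel time can violate a service level constraint, and a vehicle that takes over the end of a route must still drive out to it. To the author's knowledge, the worst-case ratio of the two fleet sizes has not been studied.

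Two contributions are made. In both, customers with the same time window and the same required probability are said to form a *service class*, and $\kappa$ denotes the number of classes.

Firstly, it is shown how to replace a restocking route by a few DTD routes.

- If every customer can be reached by the time its window opens, two routes per class suffice.
- For arbitrary windows, independent demands and required probabilities in $[1/2,1-\varepsilon]$, the number is at most $\log_2\ln(1/\varepsilon)+O(1)$ per class.

Neither bound depends on the number of customers, the capacity or the distances.

Secondly, the doubly logarithmic term is shown to be necessary. For small $\varepsilon$ with $\ln(1/\varepsilon)\ge\kappa^3$, instances are constructed in which one PR vehicle is enough, while DTD needs $\Omega(\kappa\log\log(1/\varepsilon))$ vehicles under every assignment and every visiting order.

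Related work is discussed in Section 2 and the model is stated in Section 3. The bounds are presented in Section 4 and illustrated in Section 5. Section 6 concludes, and Appendix A contains the proofs.

## 2. Literature review

Optimal restocking along a fixed route goes back to Yee and Golden (1980) and Yang et al. (2000). Zhang et al. (2016) derived threshold policies under time windows. One of them maximizes the sum of the on-time delivery probabilities, which is the objective of their model **PM**.

The closest worst-case study is that of Bertazzi and Secomandi (2020), who bounded the reduction in expected cost that restocking can achieve. Legault et al. (2025) showed that the two policies have the same asymptotic cost per customer in a random Euclidean setting. Zhao and Xiao (2026) obtained tight approximation ratios for fixed-order policies relative to the adaptive optimum. These results concern expected travel cost without time windows. Recourse chosen with knowledge of the demand scenario, which serves as a benchmark below, was studied by Ota and Fukasawa (2026).

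Another line of work limits route duration. Erera et al. (2010) imposed the limit for all demand realizations and observed that additional tours may be needed. Florio et al. (2021) gave an exact algorithm for probabilistic duration constraints under optimal restocking.

Several known ideas are used in the proofs.

- The radial lower bound is due to Haimovich and Rinnooy Kan (1985) and was applied to stochastic demands by Bertsimas (1992).
- The quantity $\rho_j$ in Appendix A is a version of the regret of a path (Friggstad and Swamy 2014).
- Grouping customers by geometrically decreasing slack appears in Nagarajan and Ravi (2012).
- Rare demands close to a full load also occur in the lower bound of Zhao and Xiao (2026).

## 3. Model formulation

The setting is that of **RMPC**. Vertex 0 is the depot, which identical vehicles leave at time 0 with a full load $Q$. The following notation is used.

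| Symbol | Meaning |
|---|---|
| $t_{ij}$ | travel time between vertices $i$ and $j$ |
| $r_j$ | travel time $t_{0j}>0$ from the depot to customer $j$ |
| $[a_j,b_j]$ | time window of customer $j$, with $a_j\ge0$ and $b_j\ge r_j$ |
| $D_j$ | random demand of customer $j$, with values in $\{1,\dots,Q-1\}$ |
| $S_j$ | time at which the demand of $j$ is fully served |
| $\alpha_j$ | required on-time delivery probability, $0<\alpha_j\le1$ |

It is assumed that:

1. Travel times are symmetric and satisfy the triangle inequality. Customers may share a location.
2. Demands are independent, unless stated otherwise.
3. A demand is revealed once the vehicle has arrived and the window has opened.
4. Loading and service take no time.
5. Late customers are still served.

If $D_j$ exceeds the remaining load, a *failure* occurs. The vehicle delivers what it has, reloads at the depot and returns to finish the delivery, which takes time $2r_j$.

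After serving a customer, a DTD vehicle travels to the next customer via the depot if and only if it is empty. A PR vehicle may base this decision on everything observed so far. A *clairvoyant* vehicle may base it on all demands. In each case the routes are fixed in advance, and each customer lies on exactly one route. The problem is

$$\text{Min } m\quad\text{s.t.}\quad \mathrm P\{S_j\le b_j\}\ge\alpha_j\ \text{ for every customer } j, \tag{1}$$

where $m$ is the number of routes. Let $m_D$, $m_P$ and $m_C$ be the optimal values for DTD, PR and clairvoyant vehicles. Clearly $m_C\le m_P\le m_D$.

## 4. Fleet savings of the preventive restocking policy

Let $\tau=(1,\dots,p)$ be a sequence of customers from one class with window $[a,b]$. Define

$$y_j=\sum_{i=j}^{p-1}t_{i,i+1},\qquad \theta=\max\{a,r_1\}+y_1,\qquad \Lambda=b/\theta. \tag{2}$$

Thus $y_j$ is the length of $\tau$ after customer $j$, and $\theta$ is the completion time of $\tau$ without reloading.

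An *execution* of $\tau$ is any movement of one vehicle from the depot that delivers the realized demands of $1,\dots,p$ in this order, none before time $a$. The vehicle may reload at the depot at will and may serve other customers in between. The time at which it finishes customer $p$ is denoted by $S$.

Restricting each route of an optimal clairvoyant solution to each class gives at most $\kappa m_C$ sequences. Each has an execution with $\mathrm P\{S\le b\}\ge\alpha$, where $\alpha$ is the requirement of its class. It is therefore enough to replace one such sequence by a few DTD routes.

A *block* is a set $[u,v]=\{u,\dots,v\}$ of consecutive customers of $\tau$, served by its own DTD vehicle in forward or reverse order. Its length is $\ell=y_u-y_v$. The first and last customers served by this vehicle are denoted by $\sigma$ and $\omega$, and the time at which it finishes $\omega$ by $T$.

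### 4.1 Late-opening windows and duration limits

**Lemma 1** For every demand realization, every execution and every block,

$$T\le S-\theta+2\ell+\max\{a-r_\sigma,0\}+r_\omega. \tag{3}$$

The bound on $T-S$ does not depend on the number of reloads. Under the conditions of the next theorem, a single cut makes it non-positive for both blocks.

**Theorem 1** The following statements hold for any joint distribution of the demands.

(i) If $a_j\ge r_j$ for all $j$, then $m_D\le2\kappa m_C$. Among such instances, some have $\kappa=1$ and $m_D=2m_P$, and for every $\kappa$ some have $m_D=\kappa m_P$.

(ii) Suppose that there are no time windows, and that each vehicle must instead finish its route at the depot by a common time limit with a common required probability. Then $m_D\le2m_C$, and some instances have $m_D=2m_P$.

In case (ii), the replacement is easy to describe. The tour is cut at its midpoint, and both halves are driven from the middle toward the depot.

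### 4.2 Upper bound for general windows

A block is called *safe* if $S\le b$ implies $T\le b$ for every demand realization and every execution.

**Lemma 2** The sequence $\tau$ can be partitioned into at most $4+\lceil\log_2(\Lambda+2)\rceil$ safe blocks. The blocks and their directions depend only on the travel times and the window.

**Lemma 3** If $\mathrm P\{S\le b\}\ge1/2$, then $\tau$ can be cut into at most two blocks, each with $\mathrm P\{T>b\}\le\exp(2-\Lambda/20)$. If $\mathrm P\{S\le b\}=1$ and $\Lambda\ge9$, then it can be cut into at most two blocks, each with $\mathrm P\{T>b\}=0$.

Lemma 2 is effective when $\Lambda$ is small, and Lemma 3 when it is large. Together they remove the dependence on $\Lambda$.

**Theorem 2** If $\varepsilon>0$ and $1/2\le\alpha_j\le1-\varepsilon$ for all $j$, then

$$m_D\le\kappa F(\varepsilon)\,m_C,\qquad F(\varepsilon)=4+\big\lceil\log_2\big(42+20\ln(1/\varepsilon)\big)\big\rceil. \tag{4}$$

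If $\alpha_j=1$ for all $j$, then $m_D\le8\kappa m_C$.

### 4.3 Lower bound for general windows

**Theorem 3** Let $\kappa\ge1$ and $M\ge2$ be integers, and let $\ln(1/\varepsilon)\ge\kappa^2\,256^{M+1}$. There is an instance on a half-line, with $\kappa$ windows opening at time 0, independent two-point demands and $\alpha_j=1-\varepsilon$ for all $j$, such that

$$m_P=1\qquad\text{and}\qquad m_D\ge\kappa M/2.$$

On the single PR route, every PR policy that maximizes the sum of the on-time delivery probabilities is feasible.

The last statement shows that the saving is achieved by the **PM** policy of Zhang et al. (2016). When $\ln(1/\varepsilon)\ge\kappa^3$ and $\varepsilon$ is small, Theorem 3 applies with $M=\lfloor\frac1{24}\log_2\ln(1/\varepsilon)\rfloor-1$. Combining it with Theorem 2 gives the main result.

**Corollary 1** There are absolute constants $c_1,c_2,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\ln(1/\varepsilon)\ge\kappa^3$. Over all instances with at most $\kappa$ distinct windows and $\alpha_j=1-\varepsilon$ for all $j$,

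$$c_1\,\kappa\ln\ln(1/\varepsilon)\ \le\ \sup\frac{m_D}{m_P}\ \le\ \sup\frac{m_D}{m_C}\ \le\ c_2\,\kappa\ln\ln(1/\varepsilon).$$

With one window, the worst-case ratio therefore diverges as the required probability tends to 1, although it is at most 8 when that probability equals 1.

## 5. Illustrative example

A small example shows the mechanism behind Theorem 3. Customers 1, 2 and 3 lie on one road at distances 2, 5 and 6 from the depot. They share the window $[0,10]$ and the requirement 0.95, and $Q=10$. Each demand equals 7 with probability 0.2 and equals 1 otherwise.

A PR vehicle drives outward and reloads after customer 1 if that demand is large. This detour takes 4 time units, so the deadline is missed only when customers 2 and 3 both have large demands.

A DTD vehicle reloads at the second large demand. On the outward route it therefore makes its detour farther from the depot. Reversing the route shortens the detour but uses up the slack. In every order, two large demands cause a late delivery.

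**Table 1** On-time delivery probability to the last customer with one vehicle

| Policy | Visiting order | Time without reloading | Probability |
|---|---|---|---|
| PR | 1-2-3 | 6 | 0.960 |
| DTD | 1-2-3 or 1-3-2 | 6 or 7 | 0.896 |
| DTD | 2-3-1 or 3-2-1 | 10 | 0.896 |
| DTD | 2-1-3 or 3-1-2 | 12 or 13 | 0 |

Table 1 shows that $m_P=1$ and $m_D>1$. The DTD routes (1) and (2, 3) are feasible, so $m_D=2$. Theorem 3 repeats this conflict at many distance scales.

The guarantee of Theorem 2 changes little at practical service levels. The factor $F$ equals 11 at levels 0.8 and 0.95, 12 at level 0.99, and 13 at level $1-10^{-9}$.

## 6. Conclusions

The number of vehicles that preventive restocking can save has been bounded from both sides. For one service class, the worst-case ratio is exactly 2 when all customers can be reached by the opening of the window. For a general window and independent demands, it grows as $\log\log(1/\varepsilon)$. The upper bounds are constructive, since the DTD routes are obtained by splitting the given routes and reversing some of the pieces.

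The lower bound uses extremely small $\varepsilon$ and a large capacity. It establishes the order of growth and does not predict large savings in practice. The best constants remain open, as does the joint dependence on $\kappa$ and $\varepsilon$ when $\kappa$ is large relative to $\ln(1/\varepsilon)$.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $C$ be the total demand of the block and let $k=\lceil C/Q\rceil-1$. Number the units of demand $1,\dots,C$ in the order in which the DTD vehicle delivers them. For $h=0,\dots,k$, call unit $hQ+1$ *marked*, and let $f_h$ be its customer. Thus $f_0=\sigma$. Put $R=2\sum_{h=1}^k r_{f_h}$.

The DTD vehicle waits only at $\sigma$, and its $h$-th reload occurs just before unit $hQ+1$. A failure adds $2r_{f_h}$ to its time. A reload after an exact stock-out at the preceding customer $j$ adds $r_j+r_{f_h}-t_{jf_h}\le2r_{f_h}$. Hence

$$T\le\max\{a,r_\sigma\}+\ell+R. \tag{A.1}$$

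Units of one customer are interchangeable, so the execution may be taken to deliver the units in the order $1,\dots,C$ or $C,\dots,1$. From one marked unit to the next, inclusive, it delivers $Q+1$ units and must therefore visit the depot. The time between units 1 and $kQ+1$ is thus at least

$$\sum_{h=1}^k(r_{f_{h-1}}+r_{f_h})=R+r_\sigma-r_{f_k}.$$

The time between units $kQ+1$ and $C$ is at least $t_{f_k\omega}\ge r_{f_k}-r_\omega$. The execution makes its first delivery to $u$ no earlier than $\theta-y_u$, and it needs at least $y_v$ after its last delivery to $v$. Adding these four times gives

$$S\ge\theta-\ell+R+r_\sigma-r_\omega. \tag{A.2}$$

Subtracting (A.2) from (A.1) proves (3). ∎

The same $k$ depot visits, together with the initial trip from the depot, also give

$$S\ge(2k+1)\min_{u\le j\le v}r_j. \tag{A.3}$$

For an uncut tour without windows, (A.1) and (A.2) bound the DTD travel time by twice that of any execution. This is a cost comparison of the kind studied by Bertazzi and Secomandi (2020) and is not claimed as new.

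### A.2 Proof of Theorem 1

(i) Here $\theta=a+y_1$. Start each block at whichever end is farther from the depot. Then (3) gives $T\le S-y_1+2\ell$. Let $c$ be the last index with $y_c\ge y_1/2$. The blocks $[1,c]$ and $[c+1,p]$ have length at most $y_1/2$, so both satisfy $T\le S$. Empty blocks are discarded here and below. Hence $m_D\le2\kappa m_C$.

(ii) Let $\tau$ be a whole route and put $a=0$. Its closed length is $L=\theta+r_p$, and the execution returns to the depot at a time $Z\ge S+r_p$. By (3), the return time of a block satisfies

$$T+r_\omega\le Z-L+2(\ell+r_\omega).$$

Let $c$ be the last index with $\theta-y_c\le L/2$. It exists because $r_1\le L/2$. Serve $[1,c]$ in reverse order and $[c+1,p]$ in forward order. In both cases $\ell+r_\omega\le L/2$, so both vehicles return by time $Z$.

For the examples, let all customers be at distance 1 from the depot and distance 2 from each other. Let $Q=3$ and let all demands equal 2. The second customer of any DTD route causes a failure. A PR vehicle can reload between customers without losing time, and so serves its customers at times $1,3,5,\dots$.

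- With the common window $[1,3]$, or with the duration limit 4, a PR vehicle can serve two customers and a DTD vehicle only one.
- With $\kappa$ customers and windows $[2j-1,2j-1]$, one PR vehicle serves everyone on time. Any failure causes lateness, so DTD needs $\kappa$ vehicles. ∎

### A.3 Proof of Lemma 2

Put $\rho_j=\theta-y_j-\max\{a,r_j\}$, which is non-negative by the triangle inequality. If a block is started at the end farther from the depot, then

$$\max\{a-r_\sigma,0\}+r_\omega\le\max\{a,r_\omega\}\le\max\{a,r_u\}.$$

Eq. (3) then gives $T\le S+y_u-2y_v-\rho_u$. With this direction, the block is safe whenever

$$y_u\le2y_v+\rho_u. \tag{A.4}$$

Let $z$ be the first index with $y_z\le\rho_z$, which exists since $y_p=0$. Put $\delta=(\theta-a)/(\Lambda+2)$. The customers are divided into three groups. Since $y_j$ is non-increasing, all sets defined below are blocks.

*Customers $j\ge z$.* They form one safe block by (A.4).

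*Customers $j<z$ with $y_j>\delta$.* Group them by the intervals $2^{h-1}\delta<y_j\le2^h\delta$, $h\ge1$. Each resulting block satisfies (A.4). Since $y_1\le\theta-a=(\Lambda+2)\delta$, there are at most $\lceil\log_2(\Lambda+2)\rceil$ such blocks.

*Customers $j<z$ with $y_j\le\delta$.* For these customers $\rho_j<y_j$, so $\max\{a,r_j\}>\theta-2y_j\ge\theta-2\delta\ge a$. Therefore

$$\theta-2y_j<r_j\le\theta-y_j.$$

Consider a forward block $[u,v]$ of such customers, and put $N=2k+1$ with $k$ as in A.1. Eqs. (A.1) and (A.3) give

$$T\le N(\theta-y_v),\qquad S>N(\theta-2y_u).$$

If $S\le b<T$, it follows that

$$y_v<\theta-b/N<2y_u. \tag{A.5}$$

Since $y_v\ge0$ and $2y_u\le2\theta/(\Lambda+2)$, this forces $\Lambda<N<\Lambda+2$. Hence $N$ must equal $N^*$, the smallest odd integer greater than $\Lambda$, whatever the demands are.

Put $y^*=\theta-b/N^*>0$. Split the third group into the blocks with $y_j\ge y^*$, with $y^*/2<y_j<y^*$, and with $y_j\le y^*/2$. The first and last cannot satisfy (A.5), so they are safe in forward order. The middle one satisfies (A.4). The total number of blocks is at most $1+\lceil\log_2(\Lambda+2)\rceil+3$. ∎

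### A.4 Proof of Lemma 3

Choose the time unit so that $\theta=1$. Then $b=\Lambda$, $r_j\le1$ and $y_1\le1$. Put

$$X_j=2r_jD_j/Q\in[0,2],\qquad X=\sum_{j=1}^pX_j.$$

A trip from the depot to the depot carries at most $Q$ units and lasts at least twice the largest $r_j$ that it serves. Ending the execution with a return from customer $p$ and summing over its trips gives the radial bound

$$X\le S+1. \tag{A.6}$$

Next consider a forward block, and let $Y$ be the sum of $X_j$ over it. Each of the units $(h-1)Q+1,\dots,hQ$ belongs to a customer $j$ with $f_{h-1}\le j\le f_h$. For such a customer, $r_{f_h}\le r_j+y_{f_{h-1}}-y_{f_h}$. Averaging over these $Q$ units and summing over $h$ gives $R\le Y+2\ell$. Since $\max\{a,r_u\}+\ell\le1$, Eq. (A.1) yields

$$T\le Y+3. \tag{A.7}$$

Suppose that $\mathrm P\{S\le b\}\ge1/2$, and let $\mu=\mathrm E X$. Independence gives $\operatorname{Var}X\le2\mu$, and (A.6) gives $\mathrm P\{X\le\Lambda+1\}\ge1/2$. By Cantelli's inequality,

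$$\mu\le\Lambda+1+\sqrt{2\mu}\le\Lambda+4+\mu/6.$$

Thus $\mu\le1.2\Lambda+4.8$. The partial sums of $\mathrm EX_j$ increase in steps of at most 2. Hence $\tau$ can be cut into two blocks, each with $\mathrm EY\le\mu/2+1\le0.6\Lambda+3.4$.

By convexity, $e^{x/4}\le1+0.325x$ on $[0,2]$, so $\mathrm Ee^{Y/4}\le\exp(0.325\,\mathrm EY)$. Eq. (A.7) and Markov's inequality give

$$\mathrm P\{T>b\}\le\exp\big(0.325(0.6\Lambda+3.4)-(\Lambda-3)/4\big)\le\exp(2-\Lambda/20).$$

Finally, suppose that $\mathrm P\{S\le b\}=1$. With positive probability, all demands take their largest possible values together. By (A.6), the corresponding values of $X_j$ sum to at most $\Lambda+1$. Cutting according to these values gives two blocks with $Y\le(\Lambda+1)/2+1$ almost surely. By (A.7), $T\le(\Lambda+9)/2\le\Lambda$ when $\Lambda\ge9$. ∎

### A.5 Proof of Theorem 2

Consider each of the at most $\kappa m_C$ sequences. If $\Lambda\ge40+20\ln(1/\varepsilon)$, Lemma 3 gives at most two DTD routes, each on time with probability at least $1-\varepsilon$. Otherwise, Lemma 2 gives at most $F(\varepsilon)$ safe blocks, each on time with probability at least $\mathrm P\{S\le b\}\ge\alpha$.

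If all requirements equal 1, use Lemma 3 when $\Lambda\ge9$. When $\Lambda<9$, Lemma 2 gives at most $4+\lceil\log_211\rceil=8$ blocks. ∎

### A.6 Proof of Theorem 3

**Step 1. Positions and weights.** For $i=1,\dots,M$, define

$$k_i=4^M+4^{M-i},\qquad x_i=\frac1{2k_i+1},\qquad d_i=x_M-x_i,$$

$$B=\frac{1-x_M}2,\qquad w_i=\frac{x_i}{B+x_i},\qquad \gamma=16^{-M-1}.$$

Both $x_i$ and $w_i$ increase with $i$. The definitions give

$$x_1\ge\tfrac45x_M,\qquad \gamma\le\tfrac13 4^{-M}\le x_i\le\tfrac13\le B,\qquad B+x_i\le1.$$

In particular, $w_i\ge\gamma$. From $d_i=2(4^{M-i}-1)x_ix_M$, it follows for $i<M$ that $d_i\ge3d_{i+1}$ and $d_i\ge\frac23 16^{-M}\ge9\gamma$.

Two inequalities will be needed:

$$k_iw_i\le1-\gamma\quad\text{for all } i,\qquad w_i+k_lw_l\le1-\gamma\quad\text{for } i<l. \tag{A.8}$$

The first holds because $k_iw_i=(1-x_i)/(1-x_M+2x_i)\le1-x_i$. For the second, $k_lx_l=B+d_l/2$ gives

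$$1-w_i-k_lw_l=\frac{B(d_i-d_l)-\frac12d_l(B+x_i)}{(B+x_i)(B+x_l)}\ge B(d_i-2d_l)\ge\frac{d_i}9\ge\gamma.$$

**Step 2. The instance.** There are $\kappa M$ sites $(s,i)$, where $s=1,\dots,\kappa$ and $i=1,\dots,M$. Each holds $\kappa Mk_1$ customers, so there are $n=\kappa^2M^2k_1$ customers in all.

Put $\zeta=\gamma/6$ and $\lambda=4n/\zeta$. The depot is the endpoint of the half-line, and site $(s,i)$ lies at distance $\lambda^sx_i$ from it. The customers at this site belong to class $s$, whose window is $[0,(1-\zeta)\lambda^s]$.

Put $Q=(2n^2)^\kappa$ and $g_s=(2n^2)^{\kappa-s}$, and define $\eta$ by

$$4^n\eta^{1-\gamma/2}=\varepsilon.$$

Independently of the others, a customer at site $(s,i)$ is *active* with probability $\eta^{w_i}$. Its demand is $Q-ng_s$ if it is active and $g_s$ otherwise. Its *weight* is $w_i$, and $w(A)$ denotes the total weight of a set $A$ of customers.

Since $M^2\le4^{M-1}$ and $k_1\le2\cdot4^M$, one has $n/\gamma\le8\kappa^2\,256^M$. Also $\eta\le\varepsilon$. The assumption on $\varepsilon$ therefore gives $\eta^{\gamma/2}\le e^{-16n}<8^{-n}$. In particular, each customer is active with probability at most $1/2$. Consequently, if $w(A)\le1-\gamma$, then

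$$\mathrm P\{\text{the set of active customers is exactly }A\}\ge2^{-n}\eta^{1-\gamma}=8^{-n}\eta^{-\gamma/2}\varepsilon>\varepsilon. \tag{A.9}$$

**Step 3. One PR vehicle suffices.** The vehicle visits the customers in order of distance and returns to the depot after each class. Within class $s$, it reloads after an active customer whenever it can do so and still reach site $(s,M)$ by the deadline.

Each customer $j$ of an earlier class accounts for at most $4r_j$ of travel. The vehicle therefore leaves the depot for class $s$ by time $4n\lambda^{s-1}=\zeta\lambda^s$. Measure time in units of $\lambda^s$. A preventive reload at site $(s,i)$ then adds $2x_i$.

Let $A$ be the set of active customers in class $s$. Let $W$ be the sum of their positions $x_i$, omitting the last one on the route, with $W=0$ if $A$ is empty.

Suppose that $W\le B-\zeta$. Then $\zeta+x_M+2W\le1-\zeta$, so the vehicle reloads after every active customer except possibly the last. Each load then serves a total demand of at most $Q-ng_s+(n-1)g_s<Q$. No failure occurs, and the whole class is on time.

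Suppose that $W>B-\zeta$, and let the last active customer be at site $(s,l)$. Every member of $A$ has position at most $x_l$, so

$$w(A)\ge\frac{W+x_l}{B+x_l}>1-3\zeta=1-\gamma/2.$$

There are at most $2^n$ such sets $A$, and each occurs with probability at most $\eta^{1-\gamma/2}$. Each customer is therefore late with probability at most $2^{-n}\varepsilon\le\varepsilon/n$.

Hence $m_P=1$. Moreover, the lateness probabilities sum to at most $\varepsilon$. The same is then true for every PR policy on this route that maximizes the sum of the on-time probabilities, so every such policy is feasible.

**Step 4. Failures on a DTD route.** Consider a route of a feasible DTD solution. Since $\lambda x_1>1$, no customer can be reached before the deadlines of all earlier classes have passed. The route therefore visits its classes in increasing order.

Suppose that all active customers belong to class $s$. Let $C_0$ be the total demand of the earlier classes on the route, so that $C_0\le ng_1<Q$. After $e$ active and $e'$ inactive customers of class $s$, where $e+e'\ge1$, the cumulative demand is $eQ+\Delta$ with

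$$\Delta=C_0+e'g_s-eng_s,\qquad -Q<-n^2g_s\le\Delta\le ng_1<Q.$$

- If $C_0>0$, then $C_0\ge g_{s-1}=2n^2g_s$ and so $\Delta>0$. Every active customer on the route causes a failure.
- If $C_0=0$, then $\Delta>0$ for $e=0$ and $\Delta<0$ for $e\ge1$. Every active customer on the route except the first causes a failure.

In neither case does an exact stock-out occur within class $s$.

**Step 5. Counting DTD routes.** Call a route *heavy* at a site if it contains at least $k_1$ customers of that site. By (A.9), a feasible route has no late customer when the active set has weight at most $1-\gamma$. It is now shown that a feasible route is heavy at no more than two sites. Times are again measured in units of $\lambda^s$.

First, suppose that the route is heavy at $(s,i)$ and contains a customer of an earlier class. Let the active set consist of $k_i$ of its customers at $(s,i)$. By (A.8), this set has weight at most $1-\gamma$. All its members cause failures, so the last one is finished no earlier than $(2k_i+1)x_i=1$ and is late. Thus a feasible route can be heavy only within the first class that it serves.

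Second, suppose that $s$ is this first class and that the route is heavy at $(s,h)$, $(s,i)$ and $(s,l)$, where $h<i<l$. Let $c$ be its first customer at $(s,l)$. Let $A'$ consist of $c$ and $k_l-1$ further customers of the route at that site. There are two cases.

*Case 1: some customer $u$ at $(s,h)$ or $(s,i)$ precedes $c$.* Let the active set be $A'\cup\{u\}$. All $k_l$ members of $A'$ cause failures. The last one is finished no earlier than $(2k_l+1)x_l=1$.

*Case 2: all customers of the route at these two sites follow $c$.* Let $u$ be one of them at $(s,i)$, and let the active set be $A'\cup\{u\}$. Failures occur at $u$ and at $k_l-1$ members of $A'$. Apart from these round trips, the vehicle must travel out to $x_l$ and then back to $x_h$. Its last customer of class $s$ is therefore finished no earlier than

$$x_l+(x_l-x_h)+2(k_l-1)x_l+2x_i=1+d_h-2d_i+d_l\ge1.$$

In both cases a customer misses the deadline $1-\zeta$, while the active set has weight at most $1-\gamma$ by (A.8). This contradicts feasibility.

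Finally, consider a feasible DTD solution with $m\le\kappa M$ routes. Each site has $\kappa Mk_1$ customers, so some route is heavy there. There are $\kappa M$ sites and each route is heavy at no more than two, so $m\ge\kappa M/2$. A solution with more than $\kappa M$ routes satisfies this bound trivially. ∎
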